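\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\title{Policy Regret under Partial Monitoring via Neighborhood Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\St}{{\mathcal{S}}}
\newcommand{\Mv}{{\mathcal{E}}}
\newcommand{\B}{{\mathcal{B}}}
\newcommand{\Dv}{{\mathcal{D}}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{abstract}
We characterize the finite Markov decision processes (known, communicating and aperiodic) in which $\tilde O(\sqrt T)$ policy regret is attainable under partial monitoring against a non-stochastic opponent. The criterion is a form of \emph{local observability}. When it fails, regret is $\tilde\Omega(T^{3/5})$, and it is either $\tilde O(T^{2/3})$ or linear. Games without a state have only four possible rates. We show that with a state there are infinitely many: for every integer $m\geq 1$, some process with bandit feedback has minimax regret $\tilde\Theta(T^{(4m-1)/(6m-1)})$. The exponent is governed by the order of vanishing of certain polynomials, and we determine it exactly for all unichain and all non-degenerate processes.
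\end{abstract}

\section{Introduction}

Picture a player who steers a known finite Markov decision process (MDP), and an opponent who writes down a sequence of outcomes in advance. The outcome of a round and the player's state-action pair determine a loss and the law of a signal. The player sees the states and the signals, and wishes to do nearly as well as the best stationary policy. How does the minimax regret depend on the transitions, the losses and the signals?

With a single state, this is the question of Cesa-Bianchi, Lugosi, and Stoltz \cite{CLS}, and it has a complete answer. The rate is $0$, $\sqrt T$, $T^{2/3}$ or $T$, and the second case is separated from the third by the local observability condition of Bart\'ok, P\'al, and Szepesv\'ari \cite{BPS}. Foster and Rakhlin \cite{FR} proved the $\sqrt T$ bound against non-stochastic opponents with their {\sf Neighborhood Watch} algorithm (see also \cite{BFPRS}), and Lattimore and Szepesv\'ari \cite{LS} settled the degenerate games. Other exponents appear if one allows infinitely many outcomes or changes the benchmark \cite{Lat}.

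With several states, much less is known. Under full information, $\sqrt T$ regret is attainable \cite{EKM}. Under bandit feedback it is attainable when all policies mix uniformly and visit every state \cite{NGSA}, and $T^{2/3}$ is attainable without mixing \cite{DH,DLC}. Dekel, Ding, Koren, and Peres \cite{DDKP} showed that $T^{2/3}$ is the true rate of a two-armed bandit with switching costs, which is an MDP with two states. To our knowledge, no criterion for $\sqrt T$ regret in MDPs with general feedback was available, and no rate strictly between $\sqrt T$ and $T^{2/3}$ was known for a finite MDP with finitely many outcomes.

This paper gives such a criterion, and shows that the exponent jumps from $1/2$ to at least $3/5$ when it fails. We also find that each of
\[
\tfrac35,\quad \tfrac7{11},\quad \tfrac{11}{17},\quad\ldots,\quad \tfrac{4m-1}{6m-1},\quad\ldots
\]
is the exact exponent of an MDP with bandit feedback. The first example is easy to describe. Take a two-armed bandit with switching costs and regard the loss of the first arm as a price. At that arm, let the player buy a small amount today on the condition of selling it tomorrow. This option leaves the benchmark unchanged, reveals nothing new, and does not make switching cheaper. Yet it lowers the minimax regret from $T^{2/3}$ to $T^{3/5}$. For a general MDP we bound the exponent from both sides in terms of two algebraic quantities. They agree in all the examples just mentioned, and for all unichain and all non-degenerate MDPs. For degenerate multichain MDPs in which they differ, we do not determine the exponent within $[3/5,2/3]$.

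Our approach has three steps. First, we use the two-level scheme and the flow condition of \cite{FR} to reduce the problem to comparisons between neighboring policies. Second, we design a comparison that changes policy only a bounded number of times. Its estimate has a large variance when the outcomes fluctuate, but the same fluctuations can then be turned into a profit that pays for the variance. Third, for the lower bound, we construct fluctuations from which almost no profit can be made.

Several ingredients are borrowed. Hiding a gap under noise of many time scales is the idea of \cite{DDKP}, although we need a different noise process because a player with a state can profit from theirs. Profiting from volatility is familiar from portfolio selection \cite{Cover}. That a single informative arm can give $\sqrt T$ regret despite switching costs was shown for two-action apple tasting in \cite{CC}.

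\section{Notation and definitions}

A \emph{game} has a finite set $\St$ of states, a finite set $\Mv$ of \emph{moves} (state-action pairs), and $M$ outcomes. A move $e$ is available at one state $s(e)$, and every state has a move. Attached to $e$ are a transition law $P_e$ on $\St$, a loss vector $\ell_e\in[0,1]^M$, and a column-stochastic signal matrix $S_e$ with $M$ columns. All of these are known. The opponent fixes $j_1,\ldots,j_T\in[M]$ in advance. In round $t$ the player sees the state $s_t$, picks an available move $e_t$, and incurs the loss $\ell_{e_t}(j_t)$. The player then sees a signal $\sigma_t$ drawn from column $j_t$ of $S_{e_t}$, and $s_{t+1}$ is drawn independently from $P_{e_t}$.

We assume throughout that the MDP is \emph{communicating} (every state can be reached from every other) and \emph{aperiodic} (so is every recurrent class of every deterministic stationary policy). It is \emph{unichain} if each such policy has only one recurrent class.

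Let $A$ and $P$ be the $\St\times\Mv$ matrices whose columns are the indicator of $s(e)$ and the vector $P_e$, respectively. A \emph{flow} is a distribution $\mu$ on $\Mv$ with $A\mu=P\mu$. It is a stationary law of the moves under the policy $\pi_\mu$, which picks among available moves in proportion to $\mu$. For any $\mu\in\R^{\Mv}$ write $\ell_\mu=\sum_e\mu_e\ell_e$. The minimax regret is
\[
R_T=\inf_{\text{player}}\ \max_{j_1,\ldots,j_T}\left\{\E\sum_{t=1}^T\ell_{e_t}(j_t)-\min_{\text{flows }\mu}\sum_{t=1}^T\ell_\mu(j_t)\right\}.
\]
Up to $O(1)$, this is the usual policy regret against deterministic stationary policies. Indeed, under such a policy the law of $e_t$ converges exponentially fast to a flow. Conversely, each extreme flow lives on a recurrent class of such a policy, which can be chosen to lead there from every state.

An \emph{end component} \cite{dA} is a nonempty set $E$ of moves whose states are closed and strongly connected under $E$. A policy that uses exactly the moves of $E$ induces an irreducible chain on these states. The chain is aperiodic, since it contains a recurrent class of a deterministic policy. The set $\Mv$ is itself an end component, and we write $\nu_0$ for the flow of the uniformly random policy. For nonempty $E\subseteq \Mv$ let
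\[
U(E)=\sum_{e\in E}\mathrm{Im}\,S_e^\tr\subseteq\R^M .
\]
These are the functions of the outcome that can be estimated with moves from $E$. They include the all-ones vector $\one$. We say that \emph{losses are observed} if $\ell_e\in \mathrm{Im}\,S_e^\tr$ for all $e$, as under bandit feedback.

The function $x\mapsto\min_\mu\ell_\mu\cdot x$ is piecewise linear on the simplex $\Delta_M$. Let $C_1,\ldots,C_N$ be its full-dimensional cells of linearity. Fix a flow $\mu^a$ that is optimal on $C_a$, and let $\ell^a=\ell_{\mu^a}$. We call $a$ and $b$ \emph{neighbors} if $C_a\cap C_b$ has dimension $M-2$. The set $N_a$ consists of $a$ and its neighbors.

\begin{lemma}\label{lem:structure}
Let $a,b$ be neighbors, let $d=\ell^b-\ell^a$, and let $x_0$ be in the relative interior of $C_a\cap C_b$. Let $E^*$ be the union of the supports of the flows $\mu$ with $\ell_\mu\in[\ell^a,\ell^b]$. Then $x_0$ has positive coordinates, and every flow supported on $E^*$ has its loss vector in $[\ell^a,\ell^b]$. The set $E^*$ splits into end components $E_1,\ldots,E_r$ with disjoint sets of states. If $J$ counts the rounds with $e_t\notin E^*$, then for every player and opponent
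\begin{equation}\label{eq:gap}
\E\sum_{t=1}^T(\ell_{e_t}-\ell^a)\cdot x_0\ \geq\ c\,\E J-C .
\end{equation}
\end{lemma}
\begin{proof}
The two cells lie on opposite sides of $d^\perp$. This hyperplane therefore cuts the interior of the simplex, and $x_0$ is an interior point. If $\mu$ is optimal at $x_0$, then $\ell_\mu-\ell^a$ is nonnegative on $C_a\cap C_b$ and zero at $x_0$. It thus vanishes on $C_a\cap C_b$, which spans $d^\perp$. Hence $\ell_\mu=\ell^a+\gamma d$, and testing inside the two cells gives $\gamma\in[0,1]$. Conversely, all such flows are optimal at $x_0$.

Strict complementarity in the linear program $\min_\mu\ell_\mu\cdot x_0$ provides $\varphi\in\R^\St$ such that
$(\ell_e-\ell^a)\cdot x_0-\varphi(s(e))+P_e\cdot\varphi$
is zero for $e\in E^*$ and positive otherwise. Averaging over a flow supported on $E^*$ shows that the flow is optimal. Summing along a trajectory gives \eqref{eq:gap}. Finally, an average of optimal flows has support $E^*$. All its states are recurrent under its policy, so they split into closed irreducible classes.
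\end{proof}

We call $E_1,\ldots,E_r$ the \emph{components} of the pair $(a,b)$, and we fix a flow $\nu_i$ with support $E_i$. Passing from one component to another requires a move outside $E^*$.

\begin{definition}
The game is \emph{locally observable} if every pair of neighbors has a component $E_i$ with $d\in U(E_i)$. It is \emph{globally observable} if $d\in U(\Mv)$ for every pair of neighbors.
\end{definition}

With one state there is only one component, and these are the conditions of \cite{BPS}.

\paragraph{Notation} The positive constants $c,C$, and those in $O(\cdot)$, depend only on the game and may change from line to line. In Section~\ref{sec:lower} they may also depend on the integer $m$ fixed there. The horizon $T$ is sufficiently large, and a tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log T$. For a polynomial $f$ with scalar or vector coefficients, $\|f\|_1$ is the sum of the absolute values of all its coefficients.

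\section{Trading in the Neighborhood}

Fix neighbors $a,b$. All flows on $E^*$ are equally good at $x_0$, but a player who can choose \emph{when} to make a move may still gain from outcomes that vary over time. We describe this freedom with polynomials, in which $z$ stands for a delay of one round.

\begin{definition}
A \emph{trade} on $E\subseteq E^*$ is a polynomial $\delta(z)=\sum_k\delta_kz^k$, with coefficients in $\R^{\Mv}$ supported on $E$, such that $(A-zP)\delta(z)=0$. Its \emph{cost} is $h_\delta(z)=\sum_k\ell_{\delta_k}z^k$. For $k\geq0$, the space $B_k(E)\subseteq\R^M$ of \emph{prices of order $k$} consists of the vectors $g(1)$ such that
\begin{equation}\label{eq:price}
h_\delta(z)=(1-z)^kg(z)+\gamma(z)\one
\end{equation}
for some trade $\delta$ on $E$, some $g\in\R[z]^M$ and some $\gamma\in\R[z]$.
\end{definition}

The equation for $\delta$ says that $A\delta_0=0$ and $A\delta_{k+1}=P\delta_k$. Thus a trade is a feasible perturbation of the law of the moves that dies out after finitely many rounds. If \eqref{eq:price} holds with $g(1)=\beta$, the trade changes the loss by roughly a $k$th finite difference of the sequence $\beta(j_t)$. Buying today and selling tomorrow has order one.

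The spaces $B_k(E)$ contain $\one$. They increase with $k$, because $(1-z)\delta$ is again a trade. Summing the rows of $(A-zP)\delta=0$ gives $\one\cdot\delta(z)=0$. So $\delta(1)$ is a multiple of a difference of two flows on $E^*$, and Lemma~\ref{lem:structure} gives $h_\delta(1)\in\R d$. Since $d$ is not a multiple of $\one$, it follows that
\begin{equation}\label{eq:low}
B_0(E)\subseteq\R d+\R\one,\qquad\text{and}\qquad \gamma(1)=0\ \text{ in \eqref{eq:price} whenever }k\geq1 .
\end{equation}

\begin{definition}\label{def:order}
Let
\[
Z_k^-=\R d+B_k(E^*),\qquad Z_k^+=\R d+\sum_{i=1}^r\big(B_k(E_i)\cap U(E_i)\big).
\]
The \emph{lower} and \emph{upper orders} of the pair $(a,b)$ are
\[
m^{\pm}(a,b)=\min\Big\{k\geq0:\ d\in\sum_{i=1}^r\big(U(E_i)\cap Z^\pm_k\big)\Big\},
\]
with $\min\emptyset=\infty$. The orders $m^-$ and $m^+$ of the game are their maxima over all pairs of neighbors.
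\end{definition}

In words, we want to assemble $d$ from pieces, each measured inside one component and each of a kind on which the player can trade. The upper order counts only prices that are visible where they are traded. Clearly $m^-\leq m^+$. By \eqref{eq:low} we have $Z_0^\pm=\R d+\R\one$, so
\[
m^-=0\quad\Longleftrightarrow\quad m^+=0\quad\Longleftrightarrow\quad\text{the game is locally observable.}
\]
We call the game \emph{non-degenerate} if, for each pair of neighbors, the flows supported on $E^*$ form a segment. With one state, this says that only two actions are optimal on each boundary between cells.

\begin{lemma}\label{lem:agree}
If the game is unichain or non-degenerate, then $m^-=m^+\in\{0,\infty\}$. The equality $m^-=m^+$ also holds if losses are observed and, for each pair of neighbors, the $r$ spaces $\bigcup_kB_k(E_i)$ are linearly independent modulo $\one$.
\end{lemma}
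\begin{proof}
If $r=1$, the condition in Definition~\ref{def:order} reads $d\in U(E_1)$ for every $k$. This covers unichain games. If $r\geq2$ in a non-degenerate game, the segment must be $[\nu_1,\nu_2]$. Each component then carries one flow, and so has one move per state. Restricted to $E^*$ and its states, $A-zP$ is square and is invertible at $z=0$. The only trade is $\delta=0$, and $Z_k^\pm=Z_0^\pm$ for all $k$.

For the last claim, observed losses give $B_k(E_i)\subseteq U(E_i)$. A trade on $E^*$ is a sum of trades on the components. Expand their costs, modulo $\one$, in powers of $1-z$. By independence, the terms of lowest degree cannot cancel. Hence $B_k(E^*)=\sum_iB_k(E_i)$ and $Z_k^-=Z_k^+$.
\end{proof}

\begin{lemma}\label{lem:example}
For every integer $m\geq1$ there is a game with bandit feedback, four outcomes and $m+3$ states for which $m^-=m^+=m$.
\end{lemma}
\begin{proof}
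An outcome is a pair $(p,y)\in\{0,1\}^2$, and we view $p$ and $y$ as vectors in $\R^4$. Put $\ell^a=\frac14\one+\frac12p$ and $\ell^b=\frac14\one+\frac12y$. The states are $\mathsf L,\mathsf R,0,\ldots,m$, and the signal of each move is its loss.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
move & loss & next state\\ \hline
rest at $\mathsf L$ & $\ell^a$ & $\mathsf L$\\
rest at $\mathsf R$ & $\ell^b$ & $\mathsf R$\\
switch, at $\mathsf L$ or at $\mathsf R$ & $\one$ & uniform on $\{\mathsf L,\mathsf R\}$\\
open, at $\mathsf L$ & $\ell^a$ & uniform on $\{\mathsf L,0\}$\\
$e_k$, at state $k\in\{0,\ldots,m\}$ & $\ell^a+2^{-m-2}(-1)^k\binom mk p$ & $k+1$, or $\mathsf L$ if $k=m$
\end{tabular}
\end{center}
Every move at $\mathsf L$ or $\mathsf R$ may stay put, so the MDP is aperiodic. A flow gives equal mass to $e_0,\ldots,e_m$, and their extra losses cancel. There are thus two cells, with $d=\frac12(y-p)$. The component $E_2$ is the rest move at $\mathsf R$, and $E_1$ consists of all other moves except the switches. We have $U(E_1)=\mathrm{span}(\one,p)$ and $U(E_2)=\mathrm{span}(\one,y)$.

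A trade vanishes on $E_2$. If its coordinate on the open move is $f(z)$, then its coordinate on $e_k$ is $\frac12z^{k+1}f$. The equation at $\mathsf L$ sets its coordinate on the rest move to $-f\cdot(1-\frac12z-\frac12z^{m+2})/(1-z)$, which is a polynomial for every polynomial $f$. Since $\one\cdot\delta=0$, the cost is $2^{-m-3}zf(z)(1-z)^mp$. Hence $Z_k^\pm=Z_0^\pm$ for $k<m$, while $Z_m^\pm=\mathrm{span}(\one,p,y)$.
\end{proof}

\section{Method}

The upper level of the method is {\sf Neighborhood Watch} \cite{FR}, run on blocks of rounds. Each cell $a$ keeps a distribution $q_a$ on $N_a$. We find a distribution $p$ satisfying the flow condition $p=\sum_ap(a)q_a$, and draw $a\sim p$ and then $b\sim q_a$. The block is spent on a \emph{duel} between $a$ and $b$, which estimates their loss difference at the cost of about their average loss. Because $a$ and $b$ have the same law, this average is as good as playing $p$.

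The local distributions are updated by mirror descent with the log-barrier \cite{FLLST,WL}, whose Bregman divergence is
\[
\Dv(q',q)=\sum_b\Big(\frac{q'(b)}{q(b)}-1-\log\frac{q'(b)}{q(b)}\Big).
\]
Its regret depends on the squared estimates of the duels actually played, and these are what the duels will pay for.

\begin{algorithm}[ht]
\caption{Neighborhood Trading}\label{alg}
\begin{algorithmic}[1]
\STATE For each $a\in[N]$, let $q_a$ be uniform on $N_a$
\FOR{each block of $D+n$ rounds}
\STATE Find a distribution $p$ with $p=\sum_ap(a)q_a$
\STATE Draw $a\sim p$ and $b\sim q_a$
\STATE If $b=a$, run $\mu^a$ and set $\hat Y=0$. Otherwise play the duel of Lemma~\ref{lem:duel} and obtain $\hat Y$
\STATE Let $\hat y\in\R^{N_a}$ equal $\hat Y/q_a(b)$ in coordinate $b$ and zero elsewhere
\STATE Replace $q_a$ by the distribution $q$ on $N_a$ that minimizes $\eta\,\hat y\cdot q+\Dv(q,q_a)$
\ENDFOR
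\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

Put $\alpha(0)=\frac12$, $\alpha(m)=\frac{4m-1}{6m-1}$ for integers $m\geq1$, and $\alpha(\infty)=\frac23$.

\begin{theorem}\label{thm:main}
Consider any finite communicating aperiodic MDP with partial monitoring.
\begin{enumerate}
\item[(a)] If there is only one cell, then $R_T\leq C$.
\item[(b)] If there are at least two cells and the game is locally observable, then
$c\sqrt T\leq R_T\leq C\sqrt T\log^2T$.
\item[(c)] If the game is globally but not locally observable, then $m^-\geq1$, and for every integer $m$ with $1\leq m\leq m^-$ there is $c_m>0$ such that
\[
c_m\,T^{\alpha(m)}/\log^2T\ \leq\ R_T\ \leq\ C\,T^{\alpha(m^+)}\log^2T .
\]
In particular, $R_T$ lies between $\tilde\Omega(T^{3/5})$ and $\tilde O(T^{2/3})$.
\item[(d)] If the game is not globally observable, then $R_T\geq cT$.
\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:agree} and~\ref{lem:example} now give exact rates.

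\begin{corollary}
For every integer $m\geq1$, some MDP with bandit feedback has $R_T=\tilde\Theta(T^{(4m-1)/(6m-1)})$. For unichain or non-degenerate games, case (c) has $R_T=T^{2/3+o(1)}$.
\end{corollary}

The theorem also settles the standard model with unrestricted losses. Here the lower bound is essentially that of \cite{DDKP}.

\begin{corollary}
Suppose that an outcome is an arbitrary loss table in $\{0,1\}^{\Mv}$, that the feedback is bandit, and that some state has two moves. Then $R_T=\tilde\Theta(\sqrt T)$ if the MDP is unichain, and $R_T=T^{2/3+o(1)}$ otherwise.
\end{corollary}
\begin{proof}
Mean loss tables fill the cube $[0,1]^\Mv$, whose center lies in every normal cone of the polytope of flows. So cells correspond to vertices of this polytope, neighbors correspond to edges, and the game is non-degenerate. Losses are observed, so $d\in U(E^*)$ for every pair. In a unichain MDP, $E^*$ is a single component. Otherwise, two recurrent classes of one deterministic policy span an edge and are its components. Then $d$ depends on the losses in both classes, so it lies in neither $U(E_1)$ nor $U(E_2)$.
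\end{proof}

We prove the upper bounds in the rest of this section and the lower bounds in Section~\ref{sec:lower}.

\subsection{Estimating loss differences}

The player first needs a way to reach a prescribed flow.

\begin{lemma}\label{lem:steer}
For any flow $\mu$ and any current state, the player can act so that, after a random time $\zeta$ with $\mathbb P(\zeta>t)\leq Ce^{-ct}$, its moves coincide with a stationary trajectory of $\pi_\mu$ that has marginal law $\mu$ and is independent of the past.
\end{lemma}
\begin{proof}
Simulate such a trajectory privately. Move uniformly at random until the real and simulated states agree, and follow $\pi_\mu$ from then on. For some $t_0$, all $t_0$-step transition probabilities of the uniform policy are at least $c$, which gives the tail bound. By the strong Markov property, the simulated trajectory spliced with the real one has the required law.
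\end{proof}

Applied to $\mu^1$, this proves Theorem~\ref{thm:main}(a). From now on the game is globally observable, $N\geq2$, and $m=m^+$. Let $D=\lceil C_0\log T\rceil$ for a large constant $C_0$, and set
\begin{equation}\label{eq:params}
\begin{array}{lll}
\tau=\lceil\sqrt T\rceil, & n=2|\St|\tau, & \text{if } m=0,\\[2pt]
\tau=\lceil T^{1/(6m-1)}\rceil, & n=\tau^{2m}, & \text{if } 1\leq m<\infty,\\[2pt]
\tau=D, & n=\lceil T^{1/3}\rceil, & \text{if } m=\infty .
\end{array}
\end{equation}
In all cases $D\leq\tau\leq n/(2|\St|)$. A block has $D$ preparatory rounds followed by rounds that we number $1,\ldots,n$. The vector $X\in\R^M_+$ counts the outcomes in these $n$ rounds.

To \emph{run} $\mu$ on an interval is to start the procedure of Lemma~\ref{lem:steer} at its first round. The expected loss on the interval is then $\sum_t\ell_\mu(j_t)+O(1)$. To \emph{observe with} $\mu$ is to start $D$ rounds earlier, so that the moves in the interval are exactly stationary outside an event of probability $T^{-5}$. On that event we play arbitrarily and set the estimates to zero. Every quantity whose expectation we take below is $O(T^2)$, so these events contribute only to the $O(1)$ terms, and we omit them.

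Suppose that $\nu$ has support $E$ and that $u=\sum_{e\in E}S_e^\tr v_e\in U(E)$. While observing with $\nu$, we have the bounded unbiased estimate
\begin{equation}\label{eq:est}
\hat u_t=v_{e_t}(\sigma_t)/\nu(e_t)\qquad\text{of}\qquad u(j_t).
\end{equation}

Fix neighbors $a,b$, and let $\bar\mu=\frac12(\mu^a+\mu^b)$ and $\bar\ell=\ell_{\bar\mu}$. By Lemma~\ref{lem:structure}, each $\nu_i$ has a \emph{mirror image}: a mixture of $\mu^a$ and $\mu^b$ with loss vector $2\bar\ell-\ell_{\nu_i}$. If $1\leq m<\infty$, let $\B$ be a union of bases of the spaces $B_m(E_i)\cap U(E_i)$. Otherwise let $\B=\emptyset$.

For $w\in\mathbb Z_n$ let $I_w=\{w+1,\ldots,w+\tau\}$, read modulo $n$, and write $u(I)=\sum_{t\in I}u(j_t)$. We measure the fluctuations of the outcomes by
\[
\Psi=\frac1{n\tau}\sum_{w}d(I_w)^2,\qquad V(u)=\frac1{n\tau}\sum_w\big(u(I_{w+\tau})-u(I_w)\big)^2 .
\]

\begin{lemma}\label{lem:measure}
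There is a strategy for one block with expected loss $\bar\ell\cdot X+O(D)$ that outputs a number $\tilde Y$ satisfying $|\tilde Y|\leq Cn$, $\E\tilde Y=d\cdot X+O(1)$ and
\[
\E\tilde Y^2\leq C\,\frac{n^2}{\tau}\Big(1+\Psi+\sum_{\beta\in\B}V(\beta)\Big).
\]
\end{lemma}
\begin{proof}
Suppose first that $m<\infty$, and write $d=\sum_{i=1}^ru_i$ with $u_i\in U(E_i)\cap Z_m^+$. Draw $w$ uniformly and toss a fair coin. The windows $I_{w+2i\tau}$, $i=1,\ldots,r$, are separated by at least $\tau\geq D$ rounds. A window that wraps around is treated as two intervals. On heads, observe with $\nu_i$ on the $i$th window, run $\bar\mu$ on the remaining rounds, and output
\[
\tilde Y=\frac{2n}{\tau}\sum_{i=1}^r\ \sum_{t\in I_{w+2i\tau}}\hat u_{i,t},
\]
where $\hat u_{i,t}$ is the estimate \eqref{eq:est} of $u_i(j_t)$. On tails, use the mirror images of the $\nu_i$ instead and output zero. There are $O(1)$ changes of flow, so the loss is as claimed. Each round lies in the $i$th window with probability $\tau/n$, which gives the mean.

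Condition on heads and on $w$. The chain of each $\nu_i$ mixes exponentially fast, so the double sum has variance $O(\tau)$. Its mean is
\[
\sum_iu_i(I_{w+2i\tau})=d(I_w)+\sum_i\sum_{k=0}^{2i-1}\big(u_i(I_{w+(k+1)\tau})-u_i(I_{w+k\tau})\big).
\]
Averaged over $w$, the square of this is at most $C\tau(\Psi+\sum_iV(u_i))$. Now $V$ is a positive semidefinite quadratic form with $V(\one)=0$ and $V(d)\leq4\Psi$. Since each $u_i$ is a fixed combination of $d$, $\one$ and elements of $\B$, the bound follows.

If $m=\infty$, use a single window, the flow $\nu_0$ and $u_1=d\in U(\Mv)$, and run $\bar\mu$ throughout on tails. The window has length $D$, so it changes the loss by $O(D)$. The rest of the argument is the same.
\end{proof}

\subsection{Paying for the variance}

The second moment in Lemma~\ref{lem:measure} can be of order $n^2$, which by itself would lead only to $T^{2/3}$ regret. We now show that the player can earn each of the terms that make it large.

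\begin{lemma}\label{lem:momentum}
There is a strategy for one block with expected loss at most $\bar\ell\cdot X-c\Psi+CD$.
\end{lemma}
\begin{proof}
Let $K(s,t)$ be the number of windows $I_w$ that contain both $s$ and $t$, divided by $\tau$. Then
\[
\Psi=\frac2n\sum_{s<t}K(s,t)\,d(j_s)d(j_t)+O(1).
\]
Draw $s\in[n]$ uniformly, and draw one of the $\tau$ windows that contain it. Observe with $\nu_0$ in round $s$ to get an unbiased estimate $\hat d_s$ of $d(j_s)$, bounded by a constant $C'$. On the rounds $t>s$ of the chosen window, which form at most two intervals, run the flow
\[
\bar\mu-\frac{\hat d_s}{2C'}\,(\mu^b-\mu^a).
\]
Elsewhere run $\bar\mu$. The expected loss is $\bar\ell\cdot X-\frac1{2C'n}\sum_{s<t}K(s,t)d(j_s)d(j_t)+O(D)$.
\end{proof}

The next lemma is the source of the new exponents. It is the only place where the relation $n=\tau^{2m}$ is needed.

\begin{lemma}\label{lem:trade}
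Let $1\leq m<\infty$ and $\beta\in B_m(E_i)\cap U(E_i)$ be fixed. There is a strategy for one block with expected loss at most $\bar\ell\cdot X-cV(\beta)/D+CD$.
\end{lemma}
\begin{proof}
Write $\beta_t=\beta(j_t)$. For a polynomial $f$ with coefficients $f_k\in\R^M$, put $\langle f\rangle_t=\sum_kf_k(j_{t+k})$, so that $|\langle f\rangle_t|\leq\|f\|_1$. We first express $V(\beta)$ through costs of trades and then execute these trades.

\emph{Step 1: a causal form of $V$.} Let $\chi$ equal $-1$ on $\{1,\ldots,\tau\}$, $+1$ on $\{\tau+1,\ldots,2\tau\}$ and $0$ elsewhere. Let $\kappa(k)=\frac1\tau\sum_t\chi(t)\chi(t+k)$. With indices modulo $n$,
\[
V(\beta)=\frac1n\sum_{s=1}^n\sum_{k\in\mathbb Z}\kappa(k)\beta_s\beta_{s+k}.
\]
The function $\kappa$ is even and sums to zero. It interpolates linearly between the values $2,-1,0$ at $0,\tau,2\tau$, and vanishes beyond. So the polynomial $G(z)=\sum_{k\geq0}\kappa(D+k)z^k$ satisfies
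\[
\deg G<2\tau,\qquad \|G\|_1=O(\tau),\qquad\|(1-z)G\|_1=O(1),\qquad G(1)=O(D).
\]
Let $n'=n-C''n/\tau$, with $C''$ a large integer constant. Dropping the lags $|k|<D$ changes $V(\beta)$ by $O(D)$. After using symmetry, dropping the terms $s>n'$ changes it by $O(1)$. Therefore
\begin{equation}\label{eq:causal}
V(\beta)=\frac2n\sum_{s=1}^{n'}\beta_s\,\langle G\beta\rangle_{s+D}+O(D).
\end{equation}

\emph{Step 2: division by $(1-z)^m$.} Let $L_0,\ldots,L_{m-1}$ be the Lagrange polynomials for the nodes $0,\ldots,m-1$. Define
\[
\psi(z)=\sum_{l=0}^{m-1}\psi_l\,z^{l\tau^2},\qquad\psi_l=\sum_kG_k\,L_l(k/\tau^2).
\]
For $k<2\tau$ we have $L_l(k/\tau^2)=L_l(0)+O(1/\tau)$, and so $\psi_l=O(D)$. Every polynomial $f$ of degree below $m$ satisfies $\sum_kG_kf(k)=\sum_l\psi_lf(l\tau^2)$. Hence $G-\psi=(1-z)^mF$ for a polynomial $F$. Its degree is at most $\max\{2\tau,(m-1)\tau^2\}=O(n/\tau)$. The quotient of $z^k$ by $(z-1)^m$ has nonnegative coefficients with sum $\binom km$, which gives
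\[
\|F\|_1=O(\tau\cdot\tau^m+D\tau^{2m})=O(Dn).
\]
Take a trade $\delta$ on $E_i$ with cost $h=(1-z)^mg+\gamma\one$ and $g(1)=\beta$. Then
\[
Fh=G\beta+G\,(g-\beta)-\psi g+F\gamma\one .
\]
The second term has norm $O(1)$ because $1-z$ divides $g-\beta$. The third has norm $O(D)$. For the last, $\langle F\gamma\one\rangle_t=F(1)\gamma(1)=0$ by \eqref{eq:low}. If $C''$ is large enough, all rounds involved lie inside the block, and \eqref{eq:causal} becomes
\begin{equation}\label{eq:tradeform}
V(\beta)=\frac2n\sum_{s=1}^{n'}\beta_s\,\langle Fh\rangle_{s+D}+O(D).
\end{equation}

\emph{Step 3: execution.} Use the preparatory rounds to reach $\nu=\nu_i$, and write $\beta=\sum_{e\in E_i}S_e^\tr v_e$. With $F_k=0$ for $k<0$, define recursively
\[
\rho_t=-\frac{c_1}{Dn}\sum_{s=1}^{n'}F_{t-D-s}\,\hat\beta_s,\qquad
\mu_t=\nu+\sum_k\rho_{t-k}\,\delta_k,\qquad
\hat\beta_t=\frac{v_{e_t}(\sigma_t)}{\mu_t(e_t)} .
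\]
Thus $\rho_t$ is the size of the trade opened in round $t$. In that round the player picks among the available moves in proportion to $\mu_t$. Since $\|F\|_1=O(Dn)$, induction shows that for a small constant $c_1$ the estimates stay bounded and $\nu/2\leq\mu_t\leq2\nu$. Because $\delta$ is a trade, each $\mu_t$ is a distribution and $A\mu_{t+1}=P\mu_t$.

For $t\leq D$, the law of $e_t$ is $\mu_t=\nu$. For $t>D$, condition on the history through round $t-D$. This determines $\mu_1,\ldots,\mu_t$, so the next $D$ moves form an inhomogeneous Markov chain. The sequence $(\mu_s)$ solves its forward equation. Its kernels are at least $\frac14$ times the kernel of $\pi_\nu$, a fixed power of which is positive. By Doeblin's coupling, for $C_0$ large the conditional law of $e_t$ is within $T^{-5}$ of $\mu_t$ in total variation. Consequently $\E\hat\beta_t=\beta_t+O(T^{-5})$, and the expected loss in rounds $1,\ldots,n$ is
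\[
\ell_\nu\cdot X+\sum_t\E\rho_t\,\langle h\rangle_t+O(1)
=\ell_\nu\cdot X-\frac{c_1}{Dn}\sum_{s=1}^{n'}\beta_s\langle Fh\rangle_{s+D}+O(1).
\]
By \eqref{eq:tradeform} this equals $\ell_\nu\cdot X-\frac{c_1}{2D}V(\beta)+O(1)$. To finish, use this strategy with probability one half, and otherwise run the mirror image of $\nu$.
\end{proof}

\begin{lemma}\label{lem:duel}
For every pair of neighbors there is a strategy for one block, the \emph{duel}, with an output $\hat Y$ such that, for every starting state and all outcomes, $|\hat Y|\leq Cn$, $\E\hat Y=(\ell^b-\ell^a)\cdot X+O(1)$ and
\[
\E[\text{loss in the block}]\leq\tfrac12(\ell^a+\ell^b)\cdot X+CD-\eta_0\,\E\hat Y^2,\qquad\text{where }\ \eta_0=\frac{c\,\tau}{Dn^2}.
\]
\end{lemma}
\begin{proof}
Choose uniformly among $2+|\B|$ strategies: those of Lemmas~\ref{lem:measure} and~\ref{lem:momentum}, and that of Lemma~\ref{lem:trade} for each $\beta\in\B$. Output $(2+|\B|)\tilde Y$ if the first is chosen, and zero otherwise. The expected loss is at most $\bar\ell\cdot X+CD-\frac cD(\Psi+\sum_{\beta\in\B}V(\beta))$. Now apply the second moment bound of Lemma~\ref{lem:measure}.
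\end{proof}

\subsection{Regret Analysis}

We use the passage from local to global regret of \cite{FR}, in the form with a game-dependent constant given in \cite{BFPRS,LS}.

\begin{lemma}\label{lem:local}
There is $C_1\geq1$ such that for all $a\in[N]$ and $x\in\R_+^M$,
\[
\max_{b\in[N]}(\ell^a-\ell^b)\cdot x\leq C_1\max_{b\in N_a}(\ell^a-\ell^b)\cdot x .
\]
\end{lemma}
\begin{proof}
By homogeneity, take $x\in\Delta_M$. The cell $C_a$ is cut out of the simplex by its facet-defining inequalities $(\ell^a-\ell^b)\cdot x\leq0$, and these have $b\in N_a$. By Hoffman's error bound for linear inequalities, the distance from $x$ to $C_a$ is at most a constant times their largest violation. The left-hand side is Lipschitz in $x$ and vanishes on $C_a$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorem~\ref{thm:main}}]
Run Algorithm~\ref{alg} with $\eta=\eta_0/C_1$. Then $\eta|\hat Y|\leq C\tau/(Dn)\leq\frac12$. When $q_a=q$ is updated to $q^+$, the usual mirror descent inequality gives, for any positive distribution $u$ on $N_a$,
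\[
\eta\,\hat y\cdot(q-u)\leq\Dv(u,q)-\Dv(u,q^+)+\sup_{q'>0}\big\{\eta\,\hat y\cdot(q-q')-\Dv(q',q)\big\}.
\]
The supremum equals $\eta\hat Y-\log(1+\eta\hat Y)$, which is at most $\eta^2\hat Y^2$.

Index the blocks by $l$, and fix a departure function $\phi$ with $\phi(a)\in N_a$. Let $u$ mix the point mass at $\phi(a)$ with the uniform distribution, giving the latter weight $1/T$. Its divergence from the initial $q_a$ is at most $N\log T$. Sum the inequality over the blocks in which $a$ is drawn, take expectations, and sum over $a$. Since the bias of $\hat Y$ is $O(1)$, we obtain
\[
\E\sum_l\sum_ap^l(a)\Big(\sum_bq_a^l(b)\ell^b-\ell^{\phi(a)}\Big)\cdot X_l\ \leq\ \frac{N^2\log T}\eta+\eta\,\E\sum_l\hat Y_l^2+\frac{CT}n .
\]
By the flow condition, the left-hand side equals $\sum_a(\ell^a-\ell^{\phi(a)})\cdot\bar X_a$, where $\bar X_a=\sum_l\E[p^l(a)]X_l$. The vectors $\bar X_a$ are deterministic, so we may let $\phi(a)$ be the best element of $N_a$ against $\bar X_a$. Lemma~\ref{lem:local} then gives, for every $b^*\in[N]$,
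\begin{equation}\label{eq:virtual}
\E\sum_l\sum_ap^l(a)(\ell^a-\ell^{b^*})\cdot X_l\ \leq\ \frac{C\log T}{\eta_0}+\eta_0\,\E\sum_l\hat Y_l^2+\frac{CT}n .
\end{equation}

The flow condition also says that both cells drawn in block $l$ have law $p^l$. By Lemma~\ref{lem:duel}, the total expected loss is therefore at most
\[
\E\sum_l\sum_ap^l(a)\,\ell^a\cdot X_l-\eta_0\,\E\sum_l\hat Y_l^2+\frac{CDT}n+Cn,
\]
where the last term covers an incomplete final block. On adding \eqref{eq:virtual}, the squared estimates cancel. Some $\mu^{b^*}$ is a best flow in hindsight, so
\[
R_T\leq C\log^2T\,\Big(\frac Tn+\frac{n^2}\tau\Big).
\]
With the parameters \eqref{eq:params}, this is $O(T^{\alpha(m^+)}\log^2T)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix neighbors $a,b$, with $d$, $x_0$, $E^*$ and $J$ as in Lemma~\ref{lem:structure}. We may draw the outcomes at random, provided that this is done independently of the player.

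Two of the bounds follow from standard arguments. For (b), draw the outcomes independently from $x_0$. By \eqref{eq:gap}, the player's expected loss is at least $T\ell^a\cdot x_0-C$. The better of $\mu^a$ and $\mu^b$ has expected loss $T\ell^a\cdot x_0-\frac12\E|\sum_td(j_t)|\leq T\ell^a\cdot x_0-c\sqrt T$.

For (d), take a pair with $d\notin U(\Mv)$, and a vector $\theta\perp U(\Mv)$ with $d\cdot\theta=1$. For a small constant $\eps$, independent outcomes from $x_0+\eps\theta$ and from $x_0-\eps\theta$ give the same law of play. By \eqref{eq:gap}, the regret to $\mu^a$ in the first case and the regret to $\mu^b$ in the second sum to at least $\eps T-C$.

For (c), fix an integer $m\geq1$ and a pair with $m^-(a,b)\geq m$. Let $Z=Z^-_{m-1}$. The opponent will add noise in the directions $Z^\perp$, which prices of order below $m$ do not detect. The next lemma tilts these directions so that noise which reverts to its mean at rate $\lambda$ offers a profit of only $O(\lambda^m)$ per round.

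\begin{lemma}\label{lem:dual}
For every $\xi\in Z^\perp$ there are a number $\gamma$ and polynomials $w(\lambda)\in\R[\lambda]^M$ and $\varphi(\lambda)\in\R[\lambda]^{\St}$ such that $w(0)=\xi$, $\one\cdot w(\lambda)=0$, and for all $e\in E^*$
\begin{equation}\label{eq:dual}
\ell_e\cdot w(\lambda)\equiv\gamma+\varphi_{s(e)}(\lambda)-(1-\lambda)P_e\cdot\varphi(\lambda)\pmod{\lambda^m}.
\end{equation}
\end{lemma}
\begin{proof}
Put $z=1-\lambda$, and let $Q$ be the matrix $A-zP$ restricted to $E^*$ and its states. Write $w=\xi+\lambda w'$, where $w'$ has coefficients in $\one^\perp$. Then \eqref{eq:dual} is a finite linear system in $w'$, $\varphi$ and $\gamma$. We test it against vectors $\delta\in\R[\lambda]^{E^*}$ by taking the coefficient of $\lambda^{m-1}$ in the scalar product. This pairing is nondegenerate modulo $\lambda^m$. A vector $\delta$ annihilates all the unknowns exactly when
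\begin{enumerate}
\item[(i)] $Q\delta\equiv0\pmod{\lambda^m}$;
\item[(ii)] the coefficient of $\lambda^{m-1}$ in $\one\cdot\delta$ is zero;
\item[(iii)] the coefficients of $\lambda^0,\ldots,\lambda^{m-2}$ in $h_\delta=\sum_e\delta_e\ell_e$ are multiples of $\one$.
\end{enumerate}
By the Fredholm alternative, it suffices to show that for such a $\delta$ the coefficient $\beta$ of $\lambda^{m-1}$ in $h_\delta$ belongs to $Z$.

The rows of $Q$ for the states of $E_i$ sum to $\lambda\one_{E_i}$, where $\one_{E_i}$ is the indicator of $E_i$. So (i) gives $\one_{E_i}\cdot\delta\equiv\gamma_i\lambda^{m-1}$ for some numbers $\gamma_i$, and (ii) gives $\sum_i\gamma_i=0$. Subtract $\lambda^{m-1}\sum_i\gamma_i\nu_i$ from $\delta$. This preserves (i), since $Q\nu_i$ is divisible by $\lambda$. It also preserves (iii), and it changes $\beta$ by a multiple of $d$. We may therefore assume that $\one_{E_i}\cdot\delta\equiv0$ for all $i$.Form $\tilde Q$ from $Q$ by replacing one row of each component by $\one_{E_i}$. Then $\tilde Q\delta\equiv0$ and $\ker\tilde Q\subseteq\ker Q$. At $\lambda=0$ the rows of $\tilde Q$ are independent. Indeed, applying a linear relation among them to $\nu_i$ shows that $\one_{E_i}$ has coefficient zero. The other coefficients then form a harmonic function of the irreducible chain of $\pi_{\nu_i}$ that vanishes at one state, so they are zero too.

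Choose a maximal square submatrix $Q'$ of $\tilde Q$ that is invertible at $\lambda=0$, and let $f=\det Q'(\lambda)/\det Q'(0)$. Set $\delta'=f\cdot(\delta-Q'^{-1}\tilde Q\delta)$, where the correction is placed on the columns of $Q'$. This is a polynomial in $\ker\tilde Q$, hence a trade on $E^*$, and $\delta'\equiv f\delta\pmod{\lambda^m}$. Modulo $\one$ and $\lambda^m$, its cost is $\lambda^{m-1}\beta$. Thus $\beta\in B_{m-1}(E^*)\subseteq Z$.
\end{proof}

Applying the lemma to a basis of $Z^\perp$, we may take $w$, $\varphi$ and $\gamma$ to be linear in $\xi$. We write $w=W(\lambda)\xi$ and $\varphi_s=\Phi_s(\lambda)\cdot\xi$.

By the choice of $m$, the vector $d$ is not in $\sum_i(U(E_i)\cap Z)$. So there is $\theta$, orthogonal to this sum and in particular to $\one$, with $d\cdot\theta=1$. Since $(U(E_i)\cap Z)^\perp=U(E_i)^\perp+Z^\perp$, there are vectors $\omega_i$ with
\begin{equation}\label{eq:hide}
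\omega_i\in Z^\perp\qquad\text{and}\qquad S_e(\theta-\omega_i)=0\quad\text{for all }e\in E_i .
\end{equation}
From inside any one component, then, a shift along $\theta$ looks like a shift of the noise.

\paragraph{The opponent} Let
\[
\eps=\frac{T^{-2m/(6m-1)}}{\log^2T},\qquad\rho=\frac1{\log^2T},\qquad K=\lceil2\log_2T\rceil+1,
\]
and let $\lambda_0=\eps^{1/(2m)}$ and $\lambda_k=2^{1-k}\eps^{1/m}$ for $1\leq k\leq K$. With independent standard Gaussian vectors $\zeta_t^k$ in $Z^\perp$, define for $1\leq k\leq K$
\[
\xi_0^k=0,\qquad\xi^k_t=(1-\lambda_k)\xi^k_{t-1}+\rho\sqrt{\lambda_k}\,\zeta^k_t .
\]
Fix a closed ball around $x_0$, in the affine hull of the simplex, on which all coordinates are positive. Let $\Pi$ be the Euclidean projection onto it. For $\iota\in\{-1,0,1\}$, opponent $\iota$ draws $j_t$ from $\Pi(y_t)$, independently given the noise, where
\[
y_t=x_0+\iota\eps\theta+\sum_{k=1}^KW(\lambda_k)\xi_t^k .
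\]
We write $\E_\iota$ for expectation against this opponent.

Each $\xi^k_t$ is a centered Gaussian with covariance at most $\rho^2$ times the identity. So with probability at least $1-T^{-5}$,
\begin{equation}\label{eq:good}
\sum_k\|\xi_t^k\|\leq CK\rho\sqrt{\log T}=o(1)\qquad\text{for all }t\leq T .
\end{equation}
On this event $\Pi(y_t)=y_t$. Let $\Gamma=\sum_t(\ell_{e_t}-\ell^a)\cdot\theta$, which is a function of the moves with $|\Gamma|\leq CT$.

\begin{lemma}\label{lem:regret}
The expected regret of any player against opponents $1$ and $-1$ is at least, respectively,
\[
c\,\E_1J+\eps\,\E_1\Gamma-o(\eps T)\qquad\text{and}\qquad c\,\E_{-1}J+\eps\,(T-\E_{-1}\Gamma)-o(\eps T),
\]
uniformly over players.
\end{lemma}
\begin{proof}
Compare with $\ell^*=\ell^a$ if $\iota=1$, and with $\ell^*=\ell^b$ if $\iota=-1$. By the Cauchy--Schwarz inequality, the failure of \eqref{eq:good} contributes $O(1)$ to each expectation in this proof. The regret is thus at least $\E\sum_t(\ell_{e_t}-\ell^*)\cdot y_t-O(1)$. The term $x_0$ contributes at least $c\,\E J-C$ by \eqref{eq:gap}. The term $\iota\eps\theta$ contributes $\eps\E\Gamma$ or $\eps(T-\E\Gamma)$.

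It remains to bound the contribution of the noise. Fixed linear functions of $\xi_t^k$ have mean zero, which disposes of $\ell^*$ and of the term $\gamma$ in \eqref{eq:dual}. Given everything up to the signal of round $t$, the state $s_{t+1}$ and the innovation $\zeta^k_{t+1}$ are independent. Hence
\[
\E\Big[(1-\lambda_k)\sum_sP_{e_t}(s)\,\Phi_s(\lambda_k)\cdot\xi_t^k\Big]=\E\big[\Phi_{s_{t+1}}(\lambda_k)\cdot\xi^k_{t+1}\big],
\]
and the terms with $\varphi$ telescope over $t$, to a total of $O(K\rho)$. The two sides of \eqref{eq:dual} differ by at most $C\lambda_k^m\|\xi^k_t\|\leq C\eps\|\xi_t^k\|$ if $e_t\in E^*$, and by at most $C\|\xi_t^k\|$ otherwise. By \eqref{eq:good}, these differences add up to $o(1)(\eps T+\E J)+O(1)$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\mathbb P_\iota$ be the law of the states, moves and signals against opponent $\iota$. For $\iota=\pm1$,
\[
\KL(\mathbb P_\iota\,\|\,\mathbb P_0)\leq\frac{C\eps^2}{\rho^2\lambda_0}\,\E_\iota[J+1]+O(T^{-4}).
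\]
\end{lemma}
\begin{proof}
We absorb the shift $\iota\eps\theta$ into the noise, in a way that depends only on moves already made. Let $v_t=\iota\eps\omega_i$ if $e_t\in E_i$, and let $v_t=0$ if $e_t\notin E^*$ or $t=0$. A change of component requires a move outside $E^*$, so
\[
\|v_t\|\leq C\eps,\qquad\sum_t\|v_t-v_{t-1}\|\leq C\eps(J+1).
\]
For $0\leq k\leq K$, define moving averages and their errors by $v_0^k=r_0^k=0$ and
\[
v^k_t=(1-\lambda_k)v^k_{t-1}+\lambda_kv_t,\qquad r^k_t=v_t-v^k_{t-1}.
\]
Then $v_t-v_t^k=(1-\lambda_k)r_t^k$, and so $r_t^k=(v_t-v_{t-1})+(1-\lambda_k)r^k_{t-1}$. It follows that $\sum_t\|r^k_t\|\leq C\eps(J+1)/\lambda_k$. Since also $\|r_t^k\|\leq C\eps$,
\begin{equation}\label{eq:highpass}
\sum_t\|r_t^k\|^2\leq C\eps^2(J+1)/\lambda_k .
\end{equation}

Put $\tilde\xi_t^k=\xi_t^k+v_t^{k-1}-v_t^k$ for $1\leq k\leq K$. By data processing, it is enough to compare the joint law of the play and $\tilde\xi$ under opponent $\iota$ with the joint law of the play and $\xi$ under opponent $0$. We apply the chain rule, revealing in each round the move, the noise, the signal and the next state, in this order. The move and the next state have the same conditional laws in both cases.

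\emph{The noise.} Substituting the definitions gives
\[
\tilde\xi^k_t=(1-\lambda_k)\tilde\xi^k_{t-1}+(\lambda_{k-1}-\lambda_k)\,r_t^{k-1}+\rho\sqrt{\lambda_k}\,\zeta^k_t ,
\]
where $r_t^{k-1}\in Z^\perp$ is determined by $e_1,\ldots,e_t$. By the formula for Gaussian shifts and \eqref{eq:highpass}, the noise contributes at most
\[
\E_\iota\sum_{k=1}^K\frac{\lambda_{k-1}^2}{2\rho^2\lambda_k}\sum_t\|r_t^{k-1}\|^2\ \leq\ \frac{C\eps^2}{\rho^2}\,\E_\iota[J+1]\sum_{k=1}^K\frac{\lambda_{k-1}}{\lambda_k}.
\]
The last sum equals $1/\lambda_0+2(K-1)=O(1/\lambda_0)$.

\emph{The signals.} Let $\tilde y_t=x_0+\sum_kW(\lambda_k)\tilde\xi_t^k$. The two conditional laws of the signal are $S_{e_t}\Pi(y_t)$ and $S_{e_t}\Pi(\tilde y_t)$. Every possible signal has probability at least $c$ under both. Their divergence is therefore at most $C$ times their squared distance. Since $W(0)$ is the identity on $Z^\perp$,
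\[
y_t-\tilde y_t=(\iota\eps\theta-v_t)+(v_t-v^0_t)+v_t^K-\sum_{k=1}^K\big(W(\lambda_k)-W(0)\big)(v_t^{k-1}-v_t^k).
\]
This vector is $O(\eps)$, so on the event \eqref{eq:good} the projection moves neither point. The complementary event contributes $O(T^{-4})$.

We apply $S_{e_t}$ to each of the four terms and sum the squared norms over $t$. By \eqref{eq:hide}, the first term is annihilated whenever $e_t\in E^*$, so it gives $O(\eps^2J)$. The second gives $O(\eps^2(J+1)/\lambda_0)$ by \eqref{eq:highpass}. The third gives $O(\eps^2)$, because $\|v_t^K\|\leq C\eps T\lambda_K\leq C\eps/T$. For the fourth, we have $\|W(\lambda_k)-W(0)\|\leq C\lambda_k$ and $\|v^{k-1}_t-v^k_t\|\leq\|r_t^{k-1}\|+\|r_t^k\|$. By the Cauchy--Schwarz inequality and \eqref{eq:highpass}, it gives at most $CK\eps^2(J+1)\sum_{k\geq1}\lambda_k=O(\eps^2(J+1))$. Adding the contributions proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:main}(c)}]
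Suppose that a player has regret at most $\eps T/4$ on every outcome sequence. Since $|\Gamma|\leq CT$, Lemma~\ref{lem:regret} gives $\E_\iota[J+1]\leq C\eps T$ for $\iota=\pm1$. Lemma~\ref{lem:info} and the choice of $\eps$ then yield
\[
\KL(\mathbb P_\iota\,\|\,\mathbb P_0)\leq C\,T\eps^{3-1/(2m)}\log^4T+O(T^{-4})=O(1/\log T).
\]
By Pinsker's inequality, $\E_1\Gamma-\E_{-1}\Gamma=o(T)$. Adding the two bounds of Lemma~\ref{lem:regret} gives $\eps T/2\geq\eps T-o(\eps T)$, which is false for large $T$. Hence
\[
R_T\geq\frac{\eps T}4=\frac{T^{(4m-1)/(6m-1)}}{4\log^2T}. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{dA} L.~de Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

\bibitem{BFPRS} G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

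\bibitem{BPS} G.~Bart\'ok, D.~P\'al, and C.~Szepesv\'ari. Minimax regret of finite partial-monitoring games in stochastic environments. In \emph{COLT}, 2011.

\bibitem{CLS} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Regret minimization under partial monitoring. \emph{Mathematics of Operations Research}, 31(3), 2006.

\bibitem{CC} T.~Cesari and R.~Colomboni. Two-action apple tasting with switching costs. Preprint, 2026.

\bibitem{Cover} T.~Cover. Universal portfolios. \emph{Mathematical Finance}, 1(1), 1991.

\bibitem{DLC} Y.~Dai, H.~Luo, and L.~Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In \emph{NeurIPS}, 2022.

\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.

\bibitem{DH} O.~Dekel and E.~Hazan. Better rates for any adversarial deterministic MDP. In \emph{ICML}, 2013.

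\bibitem{EKM} E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem{FLLST} D.~J.~Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: robustness of fast convergence. In \emph{NIPS}, 2016.

\bibitem{FR} D.~P.~Foster and A.~Rakhlin. No internal regret via Neighborhood Watch. In \emph{AISTATS}, 2012. arXiv:1108.6088.

\bibitem{Lat} T.~Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022. arXiv:2202.10997.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In \emph{ALT}, 2019. arXiv:1805.09247.

\bibitem{NGSA} G.~Neu, A.~Gy\"orgy, C.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Transactions on Automatic Control}, 59(3), 2014.

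\bibitem{WL} C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\end{thebibliography}
\end{document}
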